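\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\e}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Eh}{\hat E}
\newcommand{\Nc}{\mathcal N}
\newcommand{\err}{\mathcal E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\He}{\mathrm{He}}

\begin{document}
\title{The Likelihood Error of the Laplace-Gaussian Filter\\ in Large Poisson Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An approximate filter predicts each observation from the earlier ones, and so defines a law for the data. We ask whether the law defined by the Laplace-Gaussian filter (LGF) can be told apart from the model it approximates. We consider $N$ log-linear Poisson neurons driven by a linear Gaussian state of fixed dimension, with nondegenerate noise and a concentrated initial distribution. Spikes are counted over a fixed time, in bins whose width $\Delta$ shrinks at most polynomially in $N$. As $N\to\infty$, the two laws merge in total variation if and only if $N\Delta^2\to\infty$. If $N\Delta^2$ has a finite limit, the log-likelihood error has an explicit nondegenerate limit distribution. One part of it comes from discarded skewness, and survives even exact moment matching. The other is a spurious drift, present only in the first-order filter, which biases residuals and likelihood ratios for the dynamics. For a scalar state, a common tuning slope and $N\Delta^2\to0$, the limit has mean $19/144$ times the quadratic variation of the log firing rate for the first-order filter, and $1/144$ times it for the second-order filter. Carrying one cubic polynomial alongside the filter removes the error in the limit.

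\noindent\textsc{Keywords}: Laplace's method, contiguity, model checking, neural decoding
\end{abstract}

\section{Introduction}

A filter does more than estimate the state $x_k$ of a state-space model. The likelihood of the observations $y_{1:n}$ is a product of one-step predictions, and these predictions are used to fit the model and to check it. When the predictive distribution of the state is replaced by an approximation $\hat p(x_k|y_{1:k-1})$, what is being fitted and checked is
\begin{equation}
\hat p(y_{1:n})=\prod_{k=1}^n\int p(y_k|x_k)\,\hat p(x_k|y_{1:k-1})\,dx_k .
\label{eq:phat}
\end{equation}
This is a probability distribution in its own right. In this article we find how far it is from the true distribution $p(y_{1:n})$ for the \emph{Laplace-Gaussian filter} (LGF), in the neural decoding model for which that filter is mainly used (Brown et al.\ 1998; Eden et al.\ 2004).

Koyama, Castellanos P\'erez-Bolde, Shalizi and Kass (2010) gave time-uniform error bounds for the posterior expectations of the first- and second-order LGF. Their expansions treat the transition density as fixed while the posterior concentrates. In their discussion they add that the LGF leaves model checks undisturbed. They also suggest that the first-order filter will usually suffice, since its numerical error is small beside the statistical error. Both points deserve a second look, because a model check sums small errors over the whole record.

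A rough count shows that the question is delicate. With $N$ neurons and fine bins, the filter remembers about $N^{-1/2}$ units of time, containing about $N^{1/2}$ spikes. The posterior then has skewness of order $N^{-1/4}$, and ignoring it should cost about $N^{-1/2}$ in log-likelihood per memory period. A record of fixed length contains about $N^{1/2}$ such periods, so $N$ cancels. Under the conditions of Section~\ref{sec:cond} we prove that the error does converge to a nonzero random limit, unless the bins are much wider than $N^{-1/2}$, and we compute the limit. It affects the two filters differently. The first-order LGF gives biased residuals and biased likelihood ratios for the drift of the state. The second-order LGF gets both right in the limit, although a likelihood-ratio test can still detect it.

The scaling of the memory period is familiar from filtering with small noise (Picard 1986, 1991) and from continuous-record asymptotics (Nelson and Foster 1994; Livieri and Palmari 2026), where the object of study is the error of the state estimate. Hansen and Tong (2026) expand a single mode-based update to second order. Wang (2002) compared an observation-driven model with a latent one as statistical experiments, for GARCH and its diffusion limit. For a single high-dimensional Laplace integral, Shun and McCullagh (1995) and Ogden (2021) study the error in the log-likelihood, and Katsevich (2023) shows that skewness is the leading error in the posterior and corrects for it. Ogden's bound is a sum of reciprocal effective sample sizes, which with one term per bin suggests that $N\Delta^2\to\infty$ should be sufficient. We prove sufficiency for the recursive filter, together with necessity and the limit law. We know of no earlier limit law of this kind for (\ref{eq:phat}).

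Section~\ref{sec:filters} defines the filters and Section~\ref{sec:theory} states the results. Section~\ref{sec:appl} works out their consequences for a simple population, and Section~\ref{sec:disc} comments on their scope. The proofs are in the appendix.

\section{The filters}\label{sec:filters}

For a three-index array $J$ and a matrix $v$, we write $J[v]$ for the vector with entries $\sum_{b,c}J_{abc}v_{bc}$, and similarly for other contractions. The density of $\Nc(0,v)$ is $\phi_v$.

\subsection{Model}

Fix a duration $T$ and an affine drift $f$ on $\mathbb R^d$. For $k=1,\dots,n=\lfloor T/\Delta\rfloor$ let
\[
x_k=x_{k-1}+\Delta f(x_{k-1})+\sqrt\Delta\,\xi_k ,
\]
with independent $\xi_k\sim\Nc(0,I)$, and put $F=I+\Delta\nabla f$. Any nonsingular noise covariance $\Delta\Sigma$ reduces to this case by a linear change of coordinates. Given the states, the spike counts $y_{i,k}$, $i=1,\dots,N$, are independent Poisson variables with means $\Delta\exp(\alpha_i+\beta_i\cdot x_k)$. Set
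\[
S_k=\sum_i\beta_iy_{i,k},\qquad A_N(x)=\frac1N\sum_ie^{\alpha_i+\beta_i\cdot x},\qquad H_N=\nabla^2A_N,\qquad J_N=\nabla^3A_N .
\]
As a function of $x$, $p(y_k|x)$ is proportional to $\exp\{S_k\cdot x-N\Delta A_N(x)\}$.

\subsection{Algorithm}

Given the approximation $\Nc(m_{k-1},V_{k-1})$ at time $k-1$, the next one is obtained as follows.
\begin{enumerate}
\item (Prediction) Let $\hat p(x_k|y_{1:k-1})$ be Gaussian, with mean $\mu_k=m_{k-1}+\Delta f(m_{k-1})$ and covariance $V_k^-=FV_{k-1}F^T+\Delta I$.
\item (Filtering) Let $\pi_k(x_k)\propto p(y_k|x_k)\hat p(x_k|y_{1:k-1})$. Find its mode $\hat x_k$, and set $\hat V_k^{-1}=(V_k^-)^{-1}+N\Delta H_N(\hat x_k)$.
\item Choose $(m_k,V_k)$ by one of three rules.
\begin{description}
\item[LGF-1:] $m_k=\hat x_k$ and $V_k=\hat V_k$.
\item[LGF-2:] $m_k=\hat x_k-\frac12N\Delta\,\hat V_kJ_N(\hat x_k)[\hat V_k]$ and $V_k=\hat V_k$.
\item[Moment matching:] $m_k$ and $V_k$ are the exact mean and covariance of $\pi_k$.
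\end{description}
\end{enumerate}
Koyama et al.\ define LGF-2 by adding a large constant to each coordinate and applying the fully exponential approximation of Tierney, Kass and Kadane (1989). Our formula is its limit as that constant tends to infinity. We put $\chi=1$ for LGF-1 and $\chi=0$ for the other two rules. The laws of $y_{1:n}$ given by $p$ and by (\ref{eq:phat}) are denoted $P$ and $\hat P$.

\subsection{A corrected filter}\label{sec:corr}

Each of the three filters can be supplemented by a cubic polynomial which records what it has discarded. Let $\e=N^{-1/4}$ and $\delta_N=\Delta\sqrt N$, and define
\begin{gather*}
v_k=V_k/\e^2,\qquad w_k=V_k^-/\e^2,\qquad G_k=v_{k-1}F^Tw_k^{-1},\qquad \iota_k=(m_k-\mu_k)/\e,\\
s_k(u)=-\delta_N\bigl\{\tfrac16J_N(\hat x_k)[u,u,u]-\tfrac12(1-\chi)J_N(\hat x_k)[v_k]\cdot u\bigr\}.
\end{gather*}
Starting from $\psi_0=0$, and with $\xi\sim\Nc(0,v_{k-1}-G_kw_kG_k^T)$, put
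\begin{equation}
\psi_k^-(z)=E\,\psi_{k-1}(G_kz+\xi),\qquad \psi_k(u)=\psi_k^-(u+\iota_k)-\zeta_k+s_k(u),
\label{eq:psi}
\end{equation}
where $\zeta_k=\int\psi_k^-(u+\iota_k)\phi_{v_k}(u)\,du$. Fix a smooth, compactly supported $\sigma:\mathbb R\to[-1,1]$ which is the identity on $[-\frac12,\frac12]$. In the variable $u=(x-m_k)/\e$, the corrected filtered density is
\[
\tilde q_k(u)\propto\phi_{v_k}(u)\exp\{\sigma(\e\psi_k(u))\}.
\]
Propagating $\tilde q_{k-1}$ through the state equation, and using the result in (\ref{eq:phat}), gives a likelihood $\tilde p$ and a law $\tilde P$.

\section{Theoretical results}\label{sec:theory}

\subsection{Regularity conditions}\label{sec:cond}

We let $N\to\infty$ with $d$, $T$ and $f$ fixed, and assume the following.
\begin{description}
\item[(C.1)] The pairs $(\alpha_i,\beta_i)$ lie in a fixed bounded set, with $|\beta_i|\le\bar\beta$. Their empirical distribution converges weakly to a law under which $\beta$ is not confined to a proper subspace.
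\item[(C.2)] $\Delta\to0$, $\Delta\ge N^{-C}$ for some constant $C$, and $\delta_N=\Delta\sqrt N\to\delta\in[0,\infty]$.
\item[(C.3)] The state and the filter both start from $\Nc(m_0,\e^2v_0)$, with $m_0$ and $v_0>0$ fixed. Here $\e=N^{-1/4}$ if $\delta<\infty$, and $\e=(N\Delta)^{-1/2}$ if $\delta=\infty$.
\end{description}
By (C.1), $A_N$, $H_N$ and $J_N$ converge locally uniformly to limits $A$, $H$ and $J$, and $H$ is positive definite. Condition (C.2) allows bins so fine that each contains at most one spike with high probability. Condition (C.3) says that the initial uncertainty has the same order as the uncertainty of the running filter.

\paragraph{Meaning of $\delta$.}
The expansion parameter of Koyama et al.\ is here $\gamma=\Delta\sum_ie^{\alpha_i}|\beta_i|^2+\Delta^{-1}$. It tends to infinity in every case, and $\delta_N^2$ is of the order of the ratio of its two terms. In their simulation the terms are about 60 and 53, which corresponds to a finite positive $\delta$.

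\subsection{Main theoretical results}

For $\delta<\infty$, let $v=v(x)$ be the positive definite solution of $v(v+\delta I)=H(x)^{-1}$. This is the scaled steady-state variance of the filter near $x$. Take orthonormal coordinates in which $v=\mathrm{diag}(v_a)$, put $w_a=v_a+\delta$, and define
\begin{equation}
\eta(x)=\tfrac12\,v\,J[v],\qquad K(x)=\tfrac16\sum_{a,b,c}J_{abc}^2\,\Gamma_{abc},
\label{eq:K}
\end{equation}
where
\[
\Gamma_{abc}=\frac{v_a^2v_b^2v_c^2}{(v_a+w_a)(v_b+w_b)(v_c+w_c)}\cdot
\frac{w_aw_bw_c+v_av_bv_c}{v_av_b+v_bv_c+v_cv_a+\delta(v_a+v_b+v_c)+\delta^2}.
\]
We may regard $\Gamma$ as a rational function of the commuting matrices $v\otimes I\otimes I$, $I\otimes v\otimes I$ and $I\otimes I\otimes v$. Hence $K$ does not depend on the coordinates and is continuous in $(\delta,H,J)$. When $\delta=0$ and $H=\mathrm{diag}(\omega_a^2)$,
\begin{equation}
K=\frac1{24}\sum_{a,b,c}\frac{J_{abc}^2}{\omega_a\omega_b\omega_c(\omega_a+\omega_b+\omega_c)} .
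\label{eq:K0}
\end{equation}
Let $B$ and $B'$ be independent standard Brownian motions in $\mathbb R^d$ and $\mathbb R$, and let $dX=f(X)\,dt+dB$ with $X_0=m_0$. In the statements below the data come from the true model, unless we say otherwise.

\begin{Theorem}[error of the likelihood]\label{thm:main}
Assume (C.1)--(C.3). For any of the three filters, let $\Lambda_N=\log\{p(y_{1:n})/\hat p(y_{1:n})\}$.

(a) If $\delta=\infty$, then $\TV(P,\hat P)\to0$, and so $\Lambda_N\to0$ in probability.

(b) If $\delta<\infty$, then $P$ and $\hat P$ are mutually contiguous. The path $x_{\lfloor t/\Delta\rfloor}$ and $\Lambda_N$ converge jointly in distribution to $X$ and
\[
\Lambda=\int_0^T\!\sqrt{K(X_t)}\,dB'_t-\chi\int_0^T\!\eta(X_t)\cdot dB_t+\frac12\int_0^T\!\bigl\{K(X_t)+\chi|\eta(X_t)|^2\bigr\}\,dt .
\]
\end{Theorem}

The term in $K$ is the same for all three filters. The size of both terms can be bounded without reference to the firing rates.

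\begin{Proposition}\label{prop:size}
Under (C.1), for every $\delta<\infty$ and every $x$, we have $K(x)\le d\bar\beta^2/72$ and $|\eta(x)|^2\le d\bar\beta^2/4$. Moreover,
\[
0<E\Lambda\le(1+18\chi)\,d\bar\beta^2T/144 .
\]
\end{Proposition}

Since $\TV(P,\hat P)=E(1-e^{-\Lambda_N})_+$, and $E\Lambda>0$ rules out $\Lambda\le0$ almost surely, we obtain the following.

\begin{Corollary}
Under (C.1)--(C.3), $\TV(P,\hat P)\to0$ if and only if $N\Delta^2\to\infty$. Otherwise it converges to $E(1-e^{-\Lambda})_+$, which lies strictly between 0 and 1.
\end{Corollary}

The next two theorems show how the error enters two common uses of the likelihood. We write $\Eh$ for expectation under $\hat P$.

\begin{Theorem}[residuals]\label{thm:res}
Assume (C.1)--(C.3) with $\delta<\infty$, and let
\[
R_N(t)=N^{-1/2}\sum_{k\le t/\Delta}\bigl(S_k-\Eh[S_k|y_{1:k-1}]\bigr).
\]
Then the process $(m_{\lfloor t/\Delta\rfloor},R_N(t))$ converges in distribution to
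\[
\Bigl(X_t,\ \int_0^tv(X_s)^{-1}dB_s-\frac\chi2\int_0^tJ(X_s)[v(X_s)]\,ds\Bigr).
\]
If $\chi=0$, the same limit holds for data drawn from $\hat P$.
\end{Theorem}

\begin{Theorem}[comparison of drifts]\label{thm:drift}
Assume (C.1)--(C.3) with $\delta<\infty$. For an affine map $g$, let $\hat p_g$ be the likelihood (\ref{eq:phat}) of the same filter run with drift $f+g$. Then, jointly for finitely many $g$, $\log(\hat p_g/\hat p)$ converges in distribution to
\[
\int_0^Tg(X_t)\cdot dB_t-\frac12\int_0^T|g(X_t)|^2dt-\chi\int_0^Tg(X_t)\cdot\eta(X_t)\,dt .
\]
\end{Theorem}

For $\chi=0$ this is the log-likelihood ratio one would have if $X$ were observed directly. For $\chi=1$ it is the corresponding ratio between the drifts $f+g+\eta$ and $f+\eta$. Thus LGF-1 adds $\eta$ to whatever drift it is given.

\begin{Theorem}[accuracy of the correction]\label{thm:corr}
Under (C.1)--(C.3) with $\delta<\infty$, $\TV(P,\tilde P)\to0$.
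\end{Theorem}

\section{Application to neural decoding}\label{sec:appl}

Suppose that $d=1$ and all neurons have the same slope $\beta>0$. Then $H=\beta^2A$ and $J=\beta^3A$. With $\rho=v/(v+\delta)$, Eq.~(\ref{eq:K}) becomes
\[
\eta=\frac{\beta\rho}2,\qquad K=\frac{\beta^2}{6}\,\frac{\rho^4(1-\rho+\rho^2)}{(1+\rho)^2(1+\rho+\rho^2)} .
\]
For fine bins ($\delta=0$) we have $\rho=1$, and the upper bounds of Proposition~\ref{prop:size} are attained. We consider this case.

\paragraph{Likelihood.}
The limit $\Lambda$ is $\Nc(\mathcal V/2,\mathcal V)$, where $\mathcal V=19\beta^2T/72$ for LGF-1 and $\mathcal V=\beta^2T/72$ for the other two filters. Here $\beta^2T$ is the quadratic variation of the log firing rate. Neither the baseline rates nor the drift appears. The most powerful test of $\hat P$ against $P$ at level 0.05 has limiting power $\Phi(\sqrt{\mathcal V}-1.645)$. This reaches 0.8 at $\beta^2T\approx23$ for LGF-1 and at $\beta^2T\approx445$ for LGF-2. If the noise variance of the log rate is 0.019 per 0.03 seconds, the figure used by Koyama et al., these are records of about 37 seconds and 12 minutes. Their population has varied tuning directions, so its constants would have to be computed from (\ref{eq:K}).

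\paragraph{Residuals.}
Here $R_N(T)/\beta$ is the observed minus the predicted spike count, divided by $\sqrt N$. Comparing these counts is the simplest of the checks suggested by time rescaling (Brown et al.\ 2002). The limit is
\[
\int_0^T\sqrt{A(X_t)}\,dB_t-\frac{\chi\beta}2\int_0^T\sqrt{A(X_t)}\,dt .
\]
So LGF-1 predicts too many spikes under a correct model, and the excess has the same order in $N$ as the standard error.

\paragraph{Dynamics.}
For a constant shift $g$ in the drift, the limit in Theorem~\ref{thm:drift} is maximized at $g=B_T/T-\chi\beta/2$. The first term shrinks as the record lengthens, while the bias of LGF-1 does not.

\section{Discussion}\label{sec:disc}

Our results give a reason to prefer the second-order LGF which does not show up in decoding error. When $N\Delta^2$ has a finite limit, the mean correction removes the bias from residuals and from comparisons of drifts. Computing the two moments more accurately gains nothing further in the limit. The remaining error comes from skewness which is discarded at one step and would have altered the later updates, and the recursion (\ref{eq:psi}) restores it.

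There are several restrictions. The state noise must have full rank, which excludes models in which position is the integral of velocity. The dimension and the duration are fixed. We prove convergence in distribution, so $E\Lambda$ is the mean of the limit and is not claimed to be the limit of a Kullback--Leibler divergence. Theorem~\ref{thm:drift} concerns likelihood ratios for the drift; we have not treated convergence of their maximizers, or estimation of the tuning and noise parameters.

\appendix
\section{Proofs of theorems}

The argument never analyzes the exact filter. A transport inequality shows that the corrected filter defines nearly the true law. We then find the limit of $\log(\tilde p/\hat p)$ under $\hat P$, where everything is explicit, and pass to $P$ by Le Cam's lemmas.

\subsection{Preliminaries}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Let $H=\mathrm{diag}(\omega_a^2)$, so that $v_aw_a=\omega_a^{-2}$ and $v_a\le1/\omega_a$. In the definition of $\Gamma$, use $v_a+w_a\ge2\sqrt{v_aw_a}$ and $v_av_bv_c\le w_aw_bw_c$, and drop the terms in $\delta$ from the last denominator. This gives
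\[
\Gamma_{abc}\le\{4\omega_a\omega_b\omega_c(v_a^{-1}+v_b^{-1}+v_c^{-1})\}^{-1}.
\]
So $K$ is at most the expression (\ref{eq:K0}). By two uses of the arithmetic-geometric mean inequality and symmetry, that expression is at most $\frac1{72}\sum J_{abc}^2/(\omega_a^2\omega_b^2)$.

Let $\Pi$ be the limit law in (C.1), weighted by $e^{\alpha+\beta\cdot x}$. The coordinate functions $\beta_a/\omega_a$ are orthonormal in $L^2(\Pi)$, and $J_{abc}=\int\beta_a\beta_b\beta_c\,d\Pi$. By Bessel's inequality,
\begin{gather*}
\sum_{a,b,c}\frac{J_{abc}^2}{\omega_a^2\omega_b^2}\le\sum_b\int\frac{\beta_b^2}{\omega_b^2}|\beta|^2d\Pi\le d\bar\beta^2,\\
4|\eta|^2\le\int(\beta^Tv\beta)^2d\Pi\le\bar\beta^2\sum_av_a^2\omega_a^2\le d\bar\beta^2 .
\end{gather*}
Hence $E\Lambda=\frac12E\int_0^T(K+\chi|\eta|^2)\,dt$ obeys the upper bound. The fourth directional derivatives of $A$ are positive, so $J\ne0$ on an open set. Since $\Gamma>0$ and $X_t$ has a positive density, $E\Lambda>0$.
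\end{proof}

Let $q_0$ be the law of $x_0$, and let $q_k$ be any densities with finite second moments which depend on $y_{1:k}$. Let $q_k^-$ be $q_{k-1}$ propagated through the state equation, and let $q_k^+\propto p(y_k|\cdot)q_k^-$. Let $Q$ be the law obtained by using $q_k^-$ in (\ref{eq:phat}), and let $\mathbb P$ be the true law of $(x_{1:n},y_{1:n})$. The next lemma combines two known devices: expressing a filter step as a transport map (Reich 2013), and bounding relative entropy by a change of drift (as in Dalalyan 2017). We write $W_2$ for the quadratic Wasserstein distance.

\begin{Lemma}\label{lem:transport}
There is a law $\mathbb Q$ of $(x_{1:n},y_{1:n})$ under which $y_{1:n}\sim Q$, the conditional density of $x_k$ given $y_{1:k}$ is $q_k^+$, and
\[
\KL(\mathbb Q\,\|\,\mathbb P)\le\frac{\|F\|^2}{2\Delta}\sum_{k=1}^{n-1}E_Q\,W_2^2(q_k^+,q_k).
\]
\end{Lemma}

\begin{proof}
Since $q_k^+$ is a density, an optimal coupling with $q_k$ is given by a map $\mathcal T_k$ (Brenier 1991). Draw $x_1$ from $q_1^-$. Then repeatedly draw $y_k$ from $p(\cdot|x_k)$, and $x_{k+1}$ from the transition density started at $\mathcal T_k(x_k)$. Suppose that $x_k$ has density $q_k^-$ given $y_{1:k-1}$. Then, given $y_{1:k}$, the variables $x_k$, $\mathcal T_k(x_k)$ and $x_{k+1}$ have densities $q_k^+$, $q_k$ and $q_{k+1}^-$. This proves the first two claims by induction. The construction differs from $\mathbb P$ only in shifting the mean of $x_{k+1}$ by $F(\mathcal T_k(x_k)-x_k)$. The chain rule for relative entropy gives the bound.
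\end{proof}

If $q\propto\phi_v\,e^\Psi$ with $|\Psi|\le1$, then for any smooth positive density $q'$,
\begin{equation}
W_2^2(q',q)\le C\|v\|^2\int|\nabla\log(q'/q)|^2\,q' .
\label{eq:T}
\end{equation}
This follows from the Gaussian logarithmic Sobolev inequality, its stability under bounded perturbations (Holley and Stroock 1987), and the transport inequality which it implies (Otto and Villani 2000).

\subsection{One step of the Gaussian filters}

In the estimates below we drop the subscript $N$ from $A_N,H_N,J_N$ and $\delta_N$, and compute $v,\eta,K$ from these quantities. When $\delta_N$ is bounded, the resulting functions converge locally uniformly to those of Section~\ref{sec:theory}.

Fix a radius $R>|m_0|$. The positive constants $C$ and $\kappa$, and those in $O(\cdot)$, may depend on $R$ but not on $k$ or $N$, and $N$ is taken large. Put $\theta=N\Delta\e^2$. Then $\theta=\delta$ and $\Delta=\delta\e^2$ in case (b) of Theorem~\ref{thm:main}, while $\theta=1$ in case (a). In both cases we use the scaled quantities of Section~\ref{sec:corr}, with $\theta$ in place of $\delta_N$ in $s_k$. We also put $\hat v_k=\hat V_k/\e^2$, so that $\hat v_k^{-1}=w_k^{-1}+\theta H(\hat x_k)$.

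\begin{Lemma}\label{lem:step}
Suppose that $|\hat x_j|\le R+1$ for all $j\le k$. Then $\kappa I\le v_k\le CI$. With $J=J(\hat x_k)$, and $\pi_k$ written in the variable $u=(x-m_k)/\e$, the following hold.
\begin{enumerate}
\item[(i)] $m_k=\hat x_k-\frac12(1-\chi)\theta\e^2\hat v_kJ[\hat v_k]+O(\theta\e^3)$ and $v_k=\hat v_k+O(\theta\e^2)$.
\item[(ii)] $|\pi_k(u)-\phi_{v_k}(u)|\le C\theta\e\,e^{-\kappa|u|}$, and $\pi_k$ has mean $-\frac12\chi\theta\e\,\hat v_kJ[\hat v_k]+O(\theta\e^2)$.
\item[(iii)] $\nabla\log(\pi_k/\phi_{v_k})(u)=\e\nabla s_k(u)+O\bigl(\theta\e^2(1+|u|^3)e^{C\e|u|}\bigr)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $h_-I\le H\le h_+I$ on the ball of radius $R+2$. In case (a) we have $w_k\ge\delta^2I$, so $\hat v_k^{-1}=H(\hat x_k)+o(1)$. In case (b), suppose inductively that $c_0I\le v_{k-1}\le C_0I$. Since $w_k=v_{k-1}+\delta I+O(\delta\e^2)$, the eigenvalues of $\hat v_k^{-1}$ lie between
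\[
\frac1{C_0}-\frac{2\delta}{C_0^2}+\delta h_-\qquad\text{and}\qquad\frac1{c_0}-\frac{\delta}{c_0(2c_0+\delta)}+\delta h_+ .
\]
For $C_0$ large and $c_0$ small, this range is inside $[1/C_0,1/c_0]$ with a margin of order $\delta$. The margin absorbs the error in (i), so the induction closes once (i) is proved.

In the variable $\hat u=(x-\hat x_k)/\e$ we have $\pi_k\propto\phi_{\hat v_k}e^{-U}$. Here $U$ is $N\Delta$ times the remainder of the second-order Taylor expansion of $A$ at $\hat x_k$, so that
\[
U(\hat u)=\tfrac16\theta\e J[\hat u,\hat u,\hat u]+O(\theta\e^2|\hat u|^4e^{C\e|\hat u|}),
\]
with the corresponding expansion for $\nabla U$. The function $\frac12\hat u^T\hat v_k^{-1}\hat u+U$ is convex and has its minimum, zero, at the origin. Its Hessian $w_k^{-1}+\theta H(\hat x_k+\e\hat u)$ is at least $\kappa I$ on the unit ball. Hence $\phi_{\hat v_k}e^{-U}\le Ce^{-\kappa|\hat u|}$. Now use $|e^{-U}-1+U|\le U^2(1+e^{-U})$ and normalize, noting that the cubic term is odd. The density of $\hat u$ is then
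\[
\phi_{\hat v_k}(\hat u)\bigl\{1-\tfrac16\theta\e J[\hat u,\hat u,\hat u]\bigr\}+O(\theta\e^2e^{-\kappa|\hat u|}).
\]
Its mean is $-\frac12\theta\e\hat v_kJ[\hat v_k]+O(\theta\e^2)$ and its covariance is $\hat v_k+O(\theta\e^2)$. This gives (i) for moment matching; for the other two rules (i) holds by definition. Part (ii) follows. For (iii), substitute (i) into the identity $\nabla\log(\pi_k/\phi_{v_k})=v_k^{-1}u-\hat v_k^{-1}\hat u-\nabla U(\hat u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\tau$ be the first $k$ with $|\hat x_k|>R$. Apply Lemma~\ref{lem:transport} with $q_k=\Nc(m_k,V_k)$ for $k<\tau$, and $q_k=q_k^+$ from then on. For $k<\tau$, Lemma~\ref{lem:step} and (\ref{eq:T}) give $W_2^2(q_k^+,q_k)\le C\e^4$ in the original variable $x$. Therefore
\[
\KL(Q\,\|\,P)\le Cn\e^4/\Delta\le C\delta^{-4}\to0 .
\]
Since $Q$ and $\hat P$ agree on $\{\tau>n\}$, we have $\TV(P,\hat P)\le2\TV(P,Q)+P(\tau\le n)$, and the first term vanishes by Pinsker's inequality.

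Suppose that $|x_k|\le R-1$ and $|S_k-N\Delta\nabla A(x_k)|\le N\Delta\delta^{-1/2}$ for all $k$. If $\tau\ge k$, the gradient in $x$ of $-\log\pi_k$ at $x_k$ has norm at most $N\Delta\delta^{-1/2}+C/\Delta=o(N\Delta)$. Its Hessian is at least $N\Delta h_-I$ within distance one of $x_k$. Hence $|\hat x_k-x_k|<1$, and by induction $\tau>n$. By Chebyshev's inequality,
\[
P(\tau\le n)\le\mathbb P\bigl(\max_k|x_k|>R-1\bigr)+C/\delta .
\]
Let $N\to\infty$ and then $R\to\infty$.
\end{proof}

\subsection{The corrected filter}

From now on we are in case (b). A quantity is \emph{negligible} if it is $O(\e^j)$ for every $j$. By (C.2), it remains negligible after division by $\delta$ or multiplication by $n$. Put $L=\e^{-\nu}$, and write $\Ot(z)$ for $O(L^jz)$ with some $j$ which does not depend on $\nu$. Only finitely many such estimates occur, and we fix $\nu>0$ so small that each $\Ot(\e^{1/4})$ tends to zero.

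Let $\Omega_k=\{|\hat x_k-\mu_k|\le\e L\}$. Let $\tau$ be the first $k$ at which $\Omega_k$ fails, or $|m_k|>R$, or one of the coefficients $\psi_k^{(r)}$ defined below exceeds $L$ in norm. Call step $k$ \emph{regular} if $k\le\tau$ and $\Omega_k$ holds. At regular steps Lemma~\ref{lem:step} applies and $|\iota_k|\le2L$. Moreover,
\begin{equation}
G_k=I-\delta w_k^{-1}+O(\delta\e^2),\qquad\|G_k\|\le1-\kappa\delta,\qquad D_k:=w_k-v_k=O(\delta).
\label{eq:G}
\end{equation}
The covariance of $\xi$ in (\ref{eq:psi}) equals $(v_{k-1}^{-1}+F^TF/\delta)^{-1}$, which is at most $2\delta I$. On $\{\tau\ge k\}$ we write $\Eh_k[Y]=\Eh[Y1_{\Omega_k}|y_{1:k-1}]$.

Define Hermite tensors by $\exp(t\cdot u-\frac12t^Tvt)=\sum_r\He_r(u;v)[t^{\otimes r}]/r!$. Write
\[
\psi_k(u)=\sum_{r=1}^3\psi_k^{(r)}[\He_r(u;v_k)]/r! .
\]
The generating function shows that $\psi_k^-$ has coefficients $\tilde\psi_k^{(r)}=(G_k^T)^{\otimes r}\psi_{k-1}^{(r)}$ in the basis $\He_r(\cdot\,;w_k)$. It also turns (\ref{eq:psi}) into
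\begin{equation}
\begin{split}
\psi_k^{(3)}&=\tilde\psi_k^{(3)}-\delta J(\hat x_k),\\
\psi_k^{(2)}&=\tilde\psi_k^{(2)}+\tilde\psi_k^{(3)}[\iota_k],\\
\psi_k^{(1)}&=\tilde\psi_k^{(1)}+\tilde\psi_k^{(2)}[\iota_k]+\tfrac12\tilde\psi_k^{(3)}[\He_2(\iota_k;D_k)]-\tfrac12\chi\delta J(\hat x_k)[v_k],\\
\zeta_k&=\textstyle\sum_{r=1}^3\tilde\psi_k^{(r)}[\He_r(\iota_k;D_k)]/r! .
\end{split}
\label{eq:coef}
\end{equation}

\begin{Lemma}\label{lem:innov}
On $\{\tau\ge k\}$, $\hat P(\Omega_k^c|y_{1:k-1})$ is negligible. Let $\bar v_k^{-1}=w_k^{-1}+\delta H(\mu_k)$ and $\bar D_k=w_k-\bar v_k=\delta\bar v_kH(\mu_k)w_k$. Then, for each fixed polynomial $h$,
\[
\Eh_k\,h(\iota_k)=\int h\,\phi_{\bar D_k}+O(\delta\e),\qquad
\Eh_k\,\iota_k=\tfrac12\chi\delta\e\,\bar v_kJ(\mu_k)[\bar v_k]+O(\delta\e^2).
\]
In particular, $\Eh_k|\iota_k|^r=O(\delta)$ for each $r\ge2$.
\end{Lemma}

\begin{proof}
Under $\hat P$ we may generate $y_k$ from $p(\cdot|x)$, where $x=\mu_k+\e z$ and $z\sim\Nc(0,w_k)$. Given $z$, the vector $\e\{S_k-N\Delta\nabla A(x)\}$ is centered. Its $r$th cumulant is $\delta\e^{r-2}\nabla^rA(x)=O(e^{C\e|z|})$. Also $\e N\Delta|\nabla A(x)-\nabla A(\mu_k)|\le C|z|e^{C\e|z|}$. So $\e|S_k-N\Delta\nabla A(\mu_k)|$ has bounded moments of all orders. By strong convexity of $-\log\pi_k$, a constant multiple of it bounds $|\hat x_k-\mu_k|/\e$. Markov's inequality gives the first claim.

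Let $h^\circ$ be the polynomial with $h^\circ*\phi_{\bar v_k}=h$. Then $E\,h^\circ(z)=\int h\,\phi_{\bar D_k}$. We compute the same expectation by conditioning on $y_k$, after which $z=\iota_k+u$ with $u\sim\pi_k$. The event $\Omega_k^c$ contributes negligibly. On $\Omega_k$ we have $v_k=\bar v_k+O(\delta\e(1+|\iota_k|))$. By Lemma~\ref{lem:step}(ii), the conditional expectation is therefore $h(\iota_k)$, up to $O(\delta\e)$ times a power of $1+|\iota_k|$. This proves the first formula. The second follows in the same way from $Ez=0$ and the mean of $\pi_k$.
\end{proof}

\begin{Lemma}\label{lem:stop}
Outside an event of negligible $\hat P$-probability, $\tau\le n$ only if $\Omega_\tau$ holds and $|m_\tau|>R$.
\end{Lemma}

\begin{proof}
By (\ref{eq:G}) and (\ref{eq:coef}), $\psi_k^{(3)}=O(1)$ at regular steps. Consider a recursion $Y_k=M_kY_{k-1}+e_k$, where $M_k$ is determined by $y_{1:k-1}$ and $\|M_k\|\le1-\kappa\delta$. Suppose that $|\Eh_ke_k|\le C\delta b_k$ and $\Eh_k|e_k|^r\le C_r\delta b_k^r$ for $r\ge2$. For integers $r\ge1$ we have
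\[
|y+e|^{2r}\le|y|^{2r}+2r|y|^{2r-2}y\cdot e+C_r\bigl(|y|^{2r-2}|e|^2+|e|^{2r}\bigr).
\]
Together with Young's inequality, this gives
\begin{equation}
\Eh_k|Y_k|^{2r}\le(1-\kappa\delta/2)|Y_{k-1}|^{2r}+C_r\delta b_k^{2r}.
\label{eq:mom}
\end{equation}
By Lemma~\ref{lem:innov}, this applies to $\psi_k^{(2)}$ with $b_k=1$, and then to $\psi_k^{(1)}$ with $b_k=1+|\psi_{k-1}^{(2)}|$. So all moments of both, restricted to the event that step $k$ is regular, are bounded uniformly in $k$. Markov's inequality and a union bound finish the proof.
\end{proof}

\begin{Lemma}\label{lem:corr}
Let $Z_k=\tilde p(y_k|y_{1:k-1})/\hat p(y_k|y_{1:k-1})-1$. Then $\Eh_kZ_k$ is negligible. At regular steps, with $W_2$ measured in the variable $x$,
\[
W_2^2(\tilde q_k^+,\tilde q_k)=\Ot(\delta^2\e^6),\qquad Z_k=\e\zeta_k+\Ot\bigl(\e^2(|\iota_k|+\delta)\bigr).
\]
\end{Lemma}

\begin{proof}
Let $\Psi=\sigma(\e\psi_{k-1})$ and $h(z)=E\,e^{\Psi(G_kz+\xi)}$, with $\xi$ as in (\ref{eq:psi}). Under the Gaussian filter, $G_kz+\xi$ has the law of the previous scaled state given $z=(x_k-\mu_k)/\e$. Hence
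\[
\tilde q_k^-\propto\phi_{w_k}h,\qquad\tilde q_k^+(u)\propto\pi_k(u)h(u+\iota_k),\qquad
1+Z_k=\frac{\int h(u+\iota_k)\pi_k(u)\,du}{\int h\,\phi_{w_k}} .
\]
Since $e^{-1}\le h\le e$, $Z_k$ is bounded. Its conditional mean under $\hat P$ is exactly zero, so $\Eh_kZ_k$ is negligible.

We have $\nabla\log h=G_k^T\{E\nabla\Psi+\mathrm{Cov}(\nabla\Psi,e^\Psi)/h\}$. For $|z|\le3L$ the cutoff $\sigma$ is inactive, except with negligible probability. By the Gaussian Poincar\'e inequality, $\nabla\Psi$ and $e^\Psi$ both have variance $\Ot(\delta\e^2)$. Thus
\begin{equation}
\nabla\log h(z)=\e\nabla\psi_k^-(z)+\Ot(\delta\e^2),\qquad|z|\le3L .
\label{eq:h}
\end{equation}
For $|u|\le L$, Lemma~\ref{lem:step}(iii) and (\ref{eq:psi}) now give
\begin{align*}
\nabla\log(\tilde q_k^+/\tilde q_k)(u)&=\e\nabla\{s_k(u)+\psi_k^-(u+\iota_k)-\psi_k(u)\}+\Ot(\delta\e^2)\\
&=\Ot(\delta\e^2).
\end{align*}
For $|u|>L$ this gradient is $\Ot((1+|u|^3)e^{C\e|u|})$, while $\tilde q_k^+\le Ce^{-\kappa|u|}$. That region therefore contributes negligibly to (\ref{eq:T}). Rescaling from $u$ to $x$ gives the bound on $W_2$.

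Write $h=1+\e\psi_k^-+h_1$. By Taylor's theorem and (\ref{eq:h}), $h_1$ and $\nabla h_1$ are $\Ot(\e^2)$ on $|z|\le3L$. The complement of this ball is again negligible in all the integrals. By Lemma~\ref{lem:step}(ii), applied to $h-1$, replacing $\pi_k$ by $\phi_{v_k}$ changes the numerator of $1+Z_k$ by $\Ot(\delta\e^2)$. Since $\int\psi_k^-\phi_{w_k}=0$, the numerator minus the denominator then equals
\[
\e\zeta_k+E\{h_1(\iota_k+v_k^{1/2}\xi_0)-h_1(w_k^{1/2}\xi_0)\},\qquad\xi_0\sim\Nc(0,I).
\]
The last term is $\Ot(\e^2(|\iota_k|+\delta))$, because $v_k^{1/2}-w_k^{1/2}=O(\delta)$. The denominator is $1+\Ot(\e^2)$, and $\zeta_k=\Ot(|\iota_k|+\delta)$ by (\ref{eq:coef}). This gives the expansion of $Z_k$.
\end{proof}

\subsection{Averaging}

Write $dm_k=m_k-m_{k-1}=\Delta f(m_{k-1})+\e\iota_k$, and use the same notation for other increments.

\begin{Lemma}\label{lem:avg}
Outside an event of negligible $\hat P$-probability, the following holds uniformly over regular $k\le n$. The sums over $j\le k$ of
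\[
\Eh_j[dm_j],\qquad\Eh_j[dm_jdm_j^T],\qquad\Eh_j[Z_jdm_j],\qquad\Eh_j[Z_j^2]
\]
differ by $\Ot(\e^{1/2})$ from $\Delta$ times the sums of
\[
f+\chi\eta,\qquad I,\qquad-\chi\eta,\qquad K+\chi|\eta|^2,
\]
respectively, evaluated at $m_{j-1}$.
\end{Lemma}

\begin{proof}
(i) Divide the steps into blocks of length $\ell=\lceil1/(\delta\e)\rceil$, each of duration $\ell\Delta=O(\e)$. Every summand is $\Ot(\Delta)$, so an incomplete block contributes $\Ot(\e)$.

We use the following consequence of Freedman's (1975) inequality. A martingale which starts at zero, has increments bounded by $a$, and has total conditional variance at most $s^2$, stays within $L(a+s)$ of zero except with negligible probability. We apply it to sequences held constant after the last regular step. First, $m$ moves by $\Ot(\e^{1/2})$ within each block. Second, suppose that $Y_k$ is adapted, with $Y_k=\Ot(1)$ and $dY_k=\Ot(|\iota_k|+\delta)$. Its martingale part over a block is $\Ot(\e^{-1/2})$. Dividing by $\delta\ell\ge1/\e$, and writing $\langle\cdot\rangle$ for the average over a complete block, we get
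\begin{equation}
\langle\delta^{-1}\Eh_k[dY_k]\rangle=\Ot(\e^{1/2}).
\label{eq:avg}
\end{equation}

(ii) Fix a block and let $x$ be the value of $m$ at its start. Evaluate $v,H,J,\eta$ at $x$, take coordinates which diagonalize $v$, and put $\rho=v(v+\delta I)^{-1}$. At the $j$th step of the block, let $\err$ stand for any quantity which is $\Ot(\e^{1/2}+e^{-\kappa\delta j})$. Then $\langle\err\rangle=\Ot(\e^{1/2})$.

Since $v^{-1}=(v+\delta I)^{-1}+\delta H$, we have
\begin{equation}
v_k^{-1}-v^{-1}=(v_{k-1}+\delta I)^{-1}v_{k-1}\,(v_{k-1}^{-1}-v^{-1})\,\rho+\Ot(\delta\e^{1/2}).
\label{eq:ric}
\end{equation}
Both outer factors have norm at most $1-\kappa\delta$. Hence $v_k=v+\err$, $\bar v_k=v+\err$, $G_k=\rho+\delta\err$ and $\bar D_k=\delta(I+\err)$. With Lemma~\ref{lem:innov}, this proves the first two assertions. The same contraction in the first line of (\ref{eq:coef}) gives
\[
\tilde\psi^{(3)}_{k,abc}=t_{abc}+\err,\qquad t_{abc}=-\frac{\delta J_{abc}\,\rho_a\rho_b\rho_c}{1-\rho_a\rho_b\rho_c}=O(1).
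\]

(iii) In (\ref{eq:coef}) we may replace $D_k$ by $\bar D_k$, at a cost of $\Ot(\delta\e)$. By Lemma~\ref{lem:innov}, the means and covariances of the Hermite tensors of $\iota_k$ are, up to $\delta\err$, those for a $\Nc(0,\delta I)$ vector. Put $Y_a=\psi_a^{(1)}+\chi\eta_a/\rho_a$, $Y_{ab}=\psi_{ab}^{(2)}$ and $r_a=\rho_a^2$. Note that $(1-\rho_a)\eta_a/\rho_a=\frac12\delta J[v]_a$. With the right-hand sides evaluated at step $k-1$, we obtain
\begin{align*}
\delta^{-1}\Eh_k[dY_a]&=-\frac{1-\rho_a}\delta Y_a+\err,\\
\delta^{-1}\Eh_k[d(Y_{ab}^2)]&=-\frac{1-r_ar_b}\delta Y_{ab}^2+\sum_ct_{abc}^2+\err,\\
\delta^{-1}\Eh_k[d(Y_a^2)]&=-\frac{1-r_a}\delta Y_a^2+\sum_br_ar_bY_{ab}^2+\frac\delta2\sum_{b,c}t_{abc}^2+\err .
\end{align*}
Using Lemma~\ref{lem:corr} and $\Delta=\delta\e^2$, we obtain in the same way
\begin{align*}
\Delta^{-1}\Eh_k[Z_kdm_{k,a}]&=\rho_aY_a-\chi\eta_a+\err,\\
\Delta^{-1}\Eh_k[Z_k^2]&=\sum_a(\rho_aY_a-\chi\eta_a)^2+\frac\delta2\sum_{a,b}r_ar_bY_{ab}^2+\frac{\delta^2}6\sum_{a,b,c}t_{abc}^2+\err .
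\end{align*}
The three damping coefficients lie between $\kappa$ and $C$. So (\ref{eq:avg}) determines $\langle Y_a\rangle$, $\langle Y_{ab}^2\rangle$ and $\langle Y_a^2\rangle$ up to $\Ot(\e^{1/2})$. In particular $\langle Y_a\rangle=\Ot(\e^{1/2})$, which proves the third assertion. Substituting the other two averages shows that, up to $\Ot(\e^{1/2})$, the average of $\Delta^{-1}\Eh_k[Z_k^2]$ is
\[
\chi|\eta|^2+\delta^2\sum_{a,b,c}t_{abc}^2\left[\frac{r_a}{1-r_a}\Bigl(\frac{r_ar_b}{1-r_ar_b}+\frac12\Bigr)+\frac12\,\frac{r_ar_b}{1-r_ar_b}+\frac16\right].
\]

(iv) Sum the bracket over the six permutations of $(a,b,c)$. The result is the sum of $r_a^ir_b^jr_c^l$ over nonnegative integers with $\min(i,j,l)=0$, as one sees by sorting $(i,j,l)$. That sum equals
\[
\frac{1-r_ar_br_c}{(1-r_a)(1-r_b)(1-r_c)} .
\]
Since $t_{abc}$ is symmetric, the second term in the average is
\[
\frac16\sum_{a,b,c}J_{abc}^2\,\frac{\delta r_a}{1-r_a}\,\frac{\delta r_b}{1-r_b}\,\frac{\delta r_c}{1-r_c}\cdot\frac{\delta(1+\rho_a\rho_b\rho_c)}{1-\rho_a\rho_b\rho_c}.
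\]
Putting $\rho_a=v_a/w_a$ and $w_a-v_a=\delta$ shows that this is $K$.
\end{proof}

\subsection{Passage to the limit}

\begin{proof}[Proof of Theorems~\ref{thm:main}(b), \ref{thm:res} and \ref{thm:corr}]
(i) We first treat the residuals. We have $\Eh[S_k|y_{1:k-1}]=N\Delta\{\nabla A(\mu_k)+O(\e^2)\}$, and the mode satisfies
\begin{equation}
w_k^{-1}(\hat x_k-\mu_k)+\delta\nabla A(\hat x_k)=\e^2S_k .
\label{eq:mode}
\end{equation}
So at a regular step the increment of $R_N$ is $\e\bar v_k^{-1}\iota_k+\Ot(\delta\e^2)$. This increment is exactly centered under $\hat P$ and has bounded moments, so its $\Eh_k$-mean is negligible. Its second moments, and its cross moments with $dm_k$ and $Z_k$, follow from the proof of Lemma~\ref{lem:avg} on inserting the factor $\bar v_k^{-1}=v^{-1}+\err$.

(ii) All our error bounds tend to zero for each fixed $R$. They therefore do so along some sequence $R\to\infty$ which grows slowly enough with $N$, and we use such a sequence. Let $M_k=\sum_{j\le k}Z_j$, and hold $(m,M,R_N)$ constant after the last regular step.

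We apply Theorem 7.4.1 of Ethier and Kurtz (1986). It gives convergence to a diffusion with continuous coefficients and a well-posed martingale problem, provided that the jumps vanish and the cumulative conditional means and covariances approach the integrals of the coefficients, up to the exit time of each ball. Here the jumps tend to zero uniformly. The other conditions are supplied by step (i) and Lemmas~\ref{lem:stop}--\ref{lem:avg}. So under $\hat P$ the triple converges to $(X,M,\mathcal R)$, where
\begin{gather*}
dX=(f+\chi\eta)(X)\,dt+d\hat B,\qquad d\mathcal R=v(X)^{-1}d\hat B,\\
dM=-\chi\eta(X)\cdot d\hat B+\sqrt{K(X)}\,d\hat B',
\end{gather*}
and $\hat B,\hat B'$ are independent Brownian motions. This system is well posed, because $\eta$ is smooth and bounded and the equation for $X$ is autonomous. The maximum of $|m_k|$ is consequently tight, so $\hat P(\tau\le n)\to0$ by Lemma~\ref{lem:stop}.

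Over regular steps, the martingale $\sum_k(Z_k^2-\Eh_kZ_k^2)$ has vanishing variance, and $\max_k|Z_k|\to0$. Expanding $\sum_k\log(1+Z_k)$, we conclude that under $\hat P$, jointly with the triple,
\[
\log(\tilde p/\hat p)\ \Longrightarrow\ \hat\Lambda=M_T-\frac12\int_0^T(K+\chi|\eta|^2)(X_t)\,dt .
\]

(iii) Apply Lemma~\ref{lem:transport} with $q_k=\tilde q_k$ for $k<\tau$, and $q_k=q_k^+$ from then on. By Lemma~\ref{lem:corr},
\[
\KL(\mathbb Q\,\|\,\mathbb P)\le(n/\Delta)\,\Ot(\delta^2\e^6)=\Ot(\e^2)\to0 .
\]
Therefore $\Eh|Q(y_{1:n})/\hat p-p/\hat p|=2\TV(Q,P)\to0$. On $\{\tau>n\}$ we have $Q=\tilde P$. Since $\log(\tilde p/\hat p)$ is tight under $\hat P$, it follows that $\Lambda_N-\log(\tilde p/\hat p)\to0$ in $\hat P$-probability.

By Proposition~\ref{prop:size} and Novikov's condition, $e^{\hat\Lambda}$ has mean one, and it is positive. Le Cam's first lemma then gives mutual contiguity of $P$ and $\hat P$. In particular $P(\tau\le n)\to0$, and
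\[
\TV(P,\tilde P)\le2\TV(P,Q)+P(\tau\le n)\to0 .
\]
This is Theorem~\ref{thm:corr}.

(iv) By Le Cam's third lemma (van der Vaart and Wellner 1996, Sec.~3.10), the joint limit under $P$ is the limit under $\hat P$ reweighted by $e^{\hat\Lambda}$. Under the new law, Girsanov's theorem shows that
\[
B=\hat B+\chi\int\eta(X)\,dt\qquad\text{and}\qquad B'=\hat B'-\int\sqrt{K(X)}\,dt
\]
are independent Brownian motions. Substitution gives $dX=f(X)\,dt+dB$ and $\hat\Lambda=\Lambda$, together with the limit in Theorem~\ref{thm:res}. The last claim of that theorem is contained in step (ii).

It remains to replace $m_k$ by $x_k$. Under $\mathbb Q$, for $k<\tau$, the vector $(x_k-m_k)/\e$ has conditional density $\tilde q_k^+\le Ce^{-\kappa|u|}$ given $y_{1:k}$. A union bound shows that $\max_k|x_k-m_k|\le\e L$ with $\mathbb Q$-probability tending to one. The same then holds under $\mathbb P$.
\end{proof}

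\begin{proof}[Proof of Theorem~\ref{thm:drift}]
We work under $\hat P$, and mark with primes the quantities of the filter with drift $f+g$. Let
\[
Y_k=(v_k')^{-1}(m_k'-m_k)/\e^2,\qquad U_k=\{(v_k')^{-1}-v_k^{-1}\}/\e^2 .
\]
Both start at zero. Modify $\tau$ so that it also stops when $|Y_k|>L$.

(i) We claim that $U_k=O(L)$ at regular steps. Suppose this holds up to step $k-1$. Both filters satisfy (\ref{eq:mode}) with the same $S_k$, so
\begin{multline*}
(w_k')^{-1}(\hat x_k'-\hat x_k)+\delta\{\nabla A(\hat x_k')-\nabla A(\hat x_k)\}\\
=(w_k')^{-1}(\mu_k'-\mu_k)-\{(w_k')^{-1}-w_k^{-1}\}(\hat x_k-\mu_k).
\end{multline*}
The first term on the right is $O(\e^2L)$ and the second is $\Ot(\e^3)$. Since $\nabla A$ is monotone, $|\hat x_k'-\hat x_k|\le C\e^2L$, where $C$ does not depend on the constant in the bound for $U$. So Lemma~\ref{lem:step} applies to the primed filter as well. The matrix identity behind (\ref{eq:ric}) now gives $\|U_k\|\le(1-\kappa\delta)\|U_{k-1}\|+C\delta L$, which proves the claim.

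(ii) Divide the last display by $\e^2$ and use Lemma~\ref{lem:step}(i). We obtain
\begin{equation}
Y_k=a_k+\Theta_k\iota_k+\Ot(\delta\e),\qquad a_k=(w_k')^{-1}\{v_{k-1}'Y_{k-1}+\delta g(m_{k-1})\},
\label{eq:Y}
\end{equation}
where $\Theta_k=\Ot(\e)$ is determined by $y_{1:k-1}$. The matrix $(w_k')^{-1}v_{k-1}'$ equals $I-\delta(w_k')^{-1}+O(\delta\e^2)$ and has norm at most $1-\kappa\delta$. By (\ref{eq:mom}), the extra stopping rule is used with negligible probability.

In a block starting at $x$, (\ref{eq:Y}) reads
\[
Y_k-g(x)=\rho\{Y_{k-1}-g(x)\}+\Theta_k\iota_k+\delta\err .
\]
Applying (\ref{eq:avg}) to $|Y_k-g(x)|^2$ shows that its block average is $\Ot(\e^{1/2})$. Hence $\langle|a_k-g(x)|\rangle=\Ot(\e^{1/4})$.

(iii) Let $1+Z_k'$ be the ratio of the two predictive probabilities of $y_k$. Then $1+Z_k'=\int h(u+\iota_k)\pi_k(u)\,du$, where $h$ is the ratio of the two Gaussian predictive densities. We have $\int h\,\phi_{w_k}=1$, and $\log h(z)-\e a_k\cdot z$ is a quadratic polynomial with coefficients $\Ot(\e^2)$.

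The Hessian of $-\log\pi_k$ is everywhere at least $w_k^{-1}$, so $\pi_k$ has Gaussian tails and the region $|z|>3L$ is negligible. The last paragraph of the proof of Lemma~\ref{lem:corr} therefore applies, with $a_k\cdot z$ in place of $\psi_k^-$. It gives
\[
Z_k'=\e a_k\cdot\iota_k+\Ot\bigl(\e^2(|\iota_k|+\delta)\bigr).
\]
The variable $Z_k'$ is conditionally centered, with second moment at most $\int h^2\phi_{w_k}\le C$. So $\Eh_kZ_k'$ is negligible.

We may now adjoin $\sum_{j\le k}Z_j'$, for each of finitely many $g$, to the process in step (ii) of the previous proof. By the block estimate for $a_k$, its limit is $\int g(X)\cdot d\hat B$. Under $\hat P$ it follows that, jointly with $\Lambda_N$,
\[
\log(\hat p_g/\hat p)\ \Longrightarrow\ \int_0^Tg(X_t)\cdot d\hat B_t-\frac12\int_0^T|g(X_t)|^2dt .
\]
Le Cam's third lemma and $d\hat B=dB-\chi\eta\,dt$ complete the proof.
\end{proof}

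\section*{References}
\begin{description}\small
\item Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm.\ Pure Appl.\ Math.} 44, 375--417.
\item Brown, E. N., Barbieri, R., Ventura, V., Kass, R. E., and Frank, L. M. (2002). The time-rescaling theorem and its application to neural spike train data analysis. \emph{Neural Computation} 14, 325--346.
\item Brown, E. N., Frank, L. M., Tang, D., Quirk, M. C., and Wilson, M. A. (1998). A statistical paradigm for neural spike train decoding applied to position prediction from ensemble firing patterns of rat hippocampal place cells. \emph{J. Neuroscience} 18, 7411--7425.
\item Dalalyan, A. S. (2017). Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. Roy.\ Statist.\ Soc.\ B} 79, 651--676.
\item Eden, U. T., Frank, L. M., Barbieri, R., Solo, V., and Brown, E. N. (2004). Dynamic analysis of neural encoding by point process adaptive filtering. \emph{Neural Computation} 16, 971--998.
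\item Ethier, S. N., and Kurtz, T. G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.
\item Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann.\ Probab.} 3, 100--118.
\item Hansen, P. R., and Tong, C. (2026). Tweedie's formula and score-driven updating. arXiv:2605.15902.
\item Holley, R., and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Statist.\ Phys.} 46, 1159--1194.
\item Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.
\item Koyama, S., Castellanos P\'erez-Bolde, L., Shalizi, C. R., and Kass, R. E. (2010). Approximate methods for state-space models. \emph{J. Amer.\ Statist.\ Assoc.} 105, 170--180. arXiv:1004.3476.
\item Livieri, G., and Palmari, G. (2026). Proper-score observation-driven filters: local precision and stationary tracking risk. arXiv:2608.02828.
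\item Nelson, D. B., and Foster, D. P. (1994). Asymptotic filtering theory for univariate ARCH models. \emph{Econometrica} 62, 1--41.
\item Ogden, H. (2021). On the error in Laplace approximations of high-dimensional integrals. \emph{Stat} 10, e380. arXiv:1808.06341.
\item Otto, F., and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct.\ Anal.} 173, 361--400.
\item Picard, J. (1986). Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. \emph{SIAM J. Appl.\ Math.} 46, 1098--1125.
\item Picard, J. (1991). Efficiency of the extended Kalman filter for nonlinear systems with small noise. \emph{SIAM J. Appl.\ Math.} 51, 843--885.
\item Reich, S. (2013). A nonparametric ensemble transform method for Bayesian inference. \emph{SIAM J. Sci.\ Comput.} 35, A2013--A2024.
\item Shun, Z., and McCullagh, P. (1995). Laplace approximation of high dimensional integrals. \emph{J. Roy.\ Statist.\ Soc.\ B} 57, 749--760.
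\item Tierney, L., Kass, R. E., and Kadane, J. B. (1989). Fully exponential Laplace approximations to expectations and variances of nonpositive functions. \emph{J. Amer.\ Statist.\ Assoc.} 84, 710--716.
\item van der Vaart, A. W., and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wang, Y. (2002). Asymptotic nonequivalence of GARCH models and diffusions. \emph{Ann.\ Statist.} 30, 754--783.
\end{description}

\end{document}
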